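# Risk-aware Stochastic Shortest Path against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of minimizing the *conditional value-at-risk* (CVaR) in *stochastic shortest path* problems whose transition probabilities are chosen by an adversary. The model covers robust Markov decision processes and turn-based stochastic games. With known probabilities, the problem can be solved in exponential time, and in polynomial time on acyclic models with uniform costs. We show that arbitrarily narrow probability intervals change this, and that the complexity depends on who commits to a strategy first. If the controller does, the problem is NEXPTIME-complete. If the adversary does, it is 2EXPTIME-complete. On acyclic models with uniform costs, the two problems are NP-complete and EXPTIME-complete. We also show that the known Pareto-set value iteration for CVaR can take doubly exponential time even without an adversary.

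## Introduction

In the *stochastic shortest path* (SSP) problem, a controller steers a *Markov decision process* (MDP) to a goal and pays for every step. A risk-aware controller judges the total cost by its *conditional value-at-risk* (CVaR), the mean of the worst $t$-fraction of outcomes. Meggendorfer (2022) showed how to compute the optimal CVaR exactly in exponential time.

Such a guarantee is only as good as the transition probabilities behind it, which are usually estimates. For expected cost, the standard remedy is to let an adversarial *environment* pick each distribution from a given set (Iyengar 2005; Nilim and El Ghaoui 2005). This *robust* model adds one maximization to the Bellman equation, and finite-horizon problems remain polynomial. One might expect the same for CVaR, since CVaR reduces to expectation once an integer, the *value-at-risk* (VaR), has been guessed.

We show that this expectation fails. Against an adversary, the number to be guessed is no longer an integer, and its digits can encode a certificate of exponential length. Moreover, the game has no value, and the two orders of play give problems of different complexity.

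| | Known probabilities | Controller commits first | Environment commits first |
|---|---|---|---|
| Acyclic, uniform costs | in P | **NP-complete** | **EXPTIME-complete** |
| General | in EXPTIME | **NEXPTIME-complete** | **2EXPTIME-complete** |

*Table 1: Comparing the optimal CVaR with a given bound. The first column is due to Meggendorfer (2022). The bold entries are proved here.*

**Related Work.** Exact CVaR optimization on MDP is treated by Křetínský and Meggendorfer (2018), Piribauer and Baier (2020), and Meggendorfer (2022). The reduction to expectation goes back to Rockafellar and Uryasev (2002) and, for MDP, to Bäuerle and Ott (2011). Zhu and Fukushima (2009) use it for worst-case CVaR in a single stage. Ni and Lai (2024) propose value iteration for discounted robust CVaR, without a complexity classification. Baier et al. (2023) study entropic risk in stochastic games and point out that the algorithmic results for CVaR had not been extended to games. For expected cost, robust MDP are NP-hard when the uncertainty couples different states (Wiesemann, Kuhn, and Rustem 2013). Our models have no such coupling.

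The closest results on games concern multiple objectives. Chen et al. (2013) show that such games are not determined and describe their achievable sets by intersections, convex hulls and Minkowski sums. With an unbounded number of objectives, they prove NP-hardness for disjunctions and PSPACE-hardness for conjunctions. Winkler and Weininger (2021) compare the two orders of play for disjunctions.

Our reductions borrow several ideas. Balaji et al. (2019) simulate piecewise linear programs by value iteration and remove subtraction by an offset. The encoding of tapes by real numbers is that of Siegelmann and Sontag (1995), and repeated squaring of a step relation is due to Savitch (1970).

**Contributions & Novelty.** We give, to our knowledge, the first complexity classification of CVaR optimization for robust MDP and stochastic games. We characterize the controller's optimal guarantee and derive algorithms for both orders of play. We then prove matching lower bounds by two different mechanisms. When the controller commits first, the game verifies a certificate hidden in one real parameter. When the environment commits first, every two moves of the game *square* a polyhedral relation. Both constructions work when the only uncertainty is a slight bias in some coin flips. Along the way, we correct the running time claimed for the value iteration of Meggendorfer (2022).

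## Preliminaries

We write $x^+=\max(x,0)$, entrywise for vectors and matrices. Numbers in the input are rational and given in binary.

A *robust MDP*, or *model*, is a tuple $(S,A,\hat s,\Delta,C)$ with finite sets of states and actions and an initial state $\hat s$. For each action $a$ available in $s$, $\Delta(s,a)$ is a non-empty polytope of distributions on $S$, given by linear inequalities, and $C(s,a)\in\mathbb N_0$ is a cost. A *policy* $\pi$ maps finite paths to distributions over actions. An *environment strategy* $\sigma$ maps a finite path ending in $s$ and an action $a$ to an element of $\Delta(s,a)$. Given goal states $G\subseteq S$, we let $R$ be the total cost paid until $G$ is reached.

For $0<\delta\le\frac12$, a *$\delta$-coin* is a transition with two successors, each having a probability in $[\frac12-\delta,\frac12+\delta]$. In a *$\delta$-model*, every $\Delta(s,a)$ is a single distribution or a $\delta$-coin. For $\delta=\frac12$ the environment picks the successor freely, so these models are turn-based stochastic games. A model is *simple* if it has no cycles outside $G$ and all costs outside $G$ equal $1$.

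**Conditional Value-at-Risk.** Fix a threshold $0<t<1$. For a *budget* $b\in\mathbb R$, let
$$J(\pi,\sigma,b)=b+\tfrac1t\,\mathbb E^{\pi,\sigma}[(R-b)^+].$$
Rockafellar and Uryasev (2002) show that
$$\mathrm{CVaR}_t(\pi,\sigma)=\min_{b\in\mathbb R}J(\pi,\sigma,b),\tag{1}$$
and that the minimum is attained at $\mathrm{VaR}_t=\min\{v\in\mathbb N_0\mid\Pr[R>v]\le t\}$. If $\mathbb E[R]=\infty$, both sides of (1) are infinite. Otherwise $J$ is convex in $b$, affine between consecutive integers, and at least $b$.

**Assumptions.** Goal states are absorbing, $\hat s\notin G$, and $C(s,a)=0$ exactly if $s\in G$. Some stationary deterministic policy reaches $G$ almost surely from every state against every $\sigma$.

**Problem Statement.** The *upper* and *lower value* are
$$U=\inf_\pi\sup_\sigma\mathrm{CVaR}_t(\pi,\sigma),\qquad L=\sup_\sigma\inf_\pi\mathrm{CVaR}_t(\pi,\sigma).$$
Thus $U$ is the risk that a single policy can guarantee, and $L$ is the largest risk that can be forced on a controller who knows the environment. Given a model, $t$ and a bound $u$, **Upper-CVaR** asks whether $U\le u$, and **Lower-CVaR** asks whether $L\ge u$.

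**Theorem 1.** *Upper-CVaR is NEXPTIME-complete and Lower-CVaR is 2EXPTIME-complete. On simple models they are NP-complete and EXPTIME-complete, respectively. For all fixed rationals $0<t<1$ and $0<\delta\le\frac12$, the four lower bounds hold on $\delta$-models in which every pair of strategies reaches the goal almost surely.*

## Budgets & Algorithms

Proofs omitted from the main text are in the appendix. We begin with expected cost, where the situation is classical (Patek and Bertsekas 1999).

**Lemma 1.** *There is a unique $e:S\to\mathbb R_{\ge0}$ that vanishes on $G$ and elsewhere satisfies*
$$e(s)=\min_a\Big(C(s,a)+\max_{q\in\Delta(s,a)}\sum_{s'}q(s')e(s')\Big).$$
*From every $s$, a stationary deterministic policy $\pi^e$ guarantees $\mathbb E[R]\le e(s)$, and a stationary strategy $\sigma^e$ guarantees $\mathbb E[R]\ge e(s)$. The vector $e$ is rational and of polynomial size. It can be computed in exponential time, and in polynomial time on simple models.*

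Set $N=|S|$ for simple models and $N=\lceil e(\hat s)/t\rceil$ otherwise, so $N$ is at most exponential. With $b=N$ in the first case and $b=0$ in the second,
$$J(\pi^e,\sigma,b)\le N\quad\text{for all }\sigma.\tag{2}$$

### The Upper Value

Let $W(s,b)=(e(s)-b)^+$ if $s\in G$ or $b\le0$. Otherwise let
$$W(s,b)=\min_a\max_{q\in\Delta(s,a)}\sum_{s'}q(s')\,W\big(s',b-C(s,a)\big).\tag{3}$$
By Lemma 1, equation (3) also holds for $s\notin G$ and $b\le0$. By induction on $\lceil b\rceil$, $W(s,b)$ is the value of the game from $s$ with payoff $\mathbb E[(R-b)^+]$. In particular, it is continuous in $b$.

An environment strategy is *cost-based* if it plays a fixed distribution $q_{s,a,c}\in\Delta(s,a)$ whenever the accumulated cost is $c<N$, and follows $\sigma^e$ afterwards.

**Theorem 2.** *We have*
$$U=\min_{b\in\mathbb R}\ \inf_\pi\sup_\sigma J(\pi,\sigma,b)=\min_{0\le b\le N}\big(b+\tfrac1tW(\hat s,b)\big).$$
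*Some optimal policy is deterministic and depends only on the state and the accumulated cost. Restricting the environment to cost-based strategies does not change $U$.*

*Proof.* Let $u^*$ be the rightmost minimum. By (2), $u^*\le N$. For any real $b$, consider the policy that takes minimizing actions in (3) and switches to $\pi^e$ once the budget is spent. By (1), it guarantees $\mathrm{CVaR}_t\le b+W(\hat s,b)/t$. It therefore suffices to show that every policy $\pi$ has $\mathrm{CVaR}_t\ge u^*$ against some cost-based strategy.

Fix $\pi$. We may assume $\mathrm{CVaR}_t(\pi,\sigma)\le N$ for all cost-based $\sigma$, so the minimum in (1) is attained in $[0,N]$. The cost-based strategies form a polytope $\Sigma$. The function $J(\pi,\cdot,\cdot)$ is continuous on $\Sigma\times[0,N]$. Indeed, after cutting paths at cost $N$, its expectation term is a finite sum of path probabilities, polynomial in $\sigma$, times continuous functions of $b$.

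Let $O(b)\subseteq\Sigma$ contain the strategies in which every $q_{s,a,c}$ maximizes $\sum_{s'}q(s')W(s',b-c-C(s,a))$. By (3) and Lemma 1, each of them guarantees $\mathbb E[(R-b)^+]\ge W(\hat s,b)$. Let $I(\sigma)$ be the set of minimizers of $J(\pi,\sigma,\cdot)$ in $[0,N]$. Both set-valued maps have non-empty convex values and closed graphs. Kakutani's fixed point theorem gives a pair with $\sigma\in O(b)$ and $b\in I(\sigma)$. For this pair,
$$\mathrm{CVaR}_t(\pi,\sigma)=J(\pi,\sigma,b)\ge b+\tfrac1tW(\hat s,b)\ge u^*.\qquad\square$$

On an MDP, $W(s,\cdot)$ is concave between consecutive integers, so an integer budget is optimal. The maximum in (3) destroys this property.

**Example 1.** Let $t=\frac12$, and ignore a constant overhead in the costs. One lottery costs $1$ with probability $\frac34$ and $5$ otherwise. Another costs $3$ surely. For $1\le b\le3$, their values of $J$ are $(5+b)/2$ and $6-b$. If the environment chooses the lottery, then $U=\frac{11}3$, attained only at $b=\frac73$. The best integer budget gives $4$.

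Now let a fair coin decide which player chooses, as in Winkler and Weininger (2021, Fig. 1). If the first lottery is played with total probability $p$, the CVaR is $\min(5-2p,3+p)$. This yields $U=\frac72$ and $L=\frac{10}3$.

Although the budget need not be an integer, its length can be bounded.

**Lemma 2.** *Upper-CVaR can be decided in nondeterministic time polynomial in $N$ and the input size.*

### Pareto Sets

How complicated can $W$ be between two integers? For $0\le\theta\le1$,
$$\mathbb E[(R-n-\theta)^+]=\mathbb E[(R-n)^+]-\theta\Pr[R>n].$$
The two quantities on the right are those tracked by the value iteration of Meggendorfer (2022). For an MDP with uniform costs, it computes the polygons $\mathfrak P_n^s$ of all $(p,E)$ such that some policy from $s$ achieves $\Pr[R>n]\le1-p$ and $\mathbb E[(R-n)^+]\le E$. It does so for every $n$ up to the optimal CVaR.

**Lemma 3.** *In a fixed MDP with five states and uniform costs, some $\mathfrak P_n^s$ has $\Omega(2^n)$ vertices. Consequently, the above value iteration takes doubly exponential time on a family of MDP with six states.*

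So the exponential running time stated in Theorem 4 of that paper does not hold. The correctness of the algorithm and the paper's EXPTIME bound by linear programming are unaffected. On MDP the many vertices can be avoided by evaluating (3) at integers. Our first lower bound exploits the fact that an adversary removes this shortcut.

### The Lower Value

If the environment commits first, one strategy has to work for all budgets at once. This can be expressed by a linear program in sequence form (Koller, Megiddo, and von Stengel 1994).

**Lemma 4.** *Lower-CVaR can be decided in time exponential in a polynomial of $N$ and the input size.*

*Proof.* By (1), (2) and $J\ge b$,
$$L=\sup_\sigma\min_{n\in\{0,\dots,N\}}\inf_\pi J(\pi,\sigma,n).$$
Consider the tree of paths from $\hat s$, cut as soon as they reach $G$ or cost at least $N$. It has at most $(|S||A|)^{N+1}$ nodes. A node $\rho$ has a last state $s_\rho$ and a cost $c_\rho$. Beyond a leaf, $\sigma^e$ is optimal for all $n\le N$ simultaneously. For all $n\le N$, impose
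$$\begin{aligned}
&x_{\hat s}=1,\qquad n+\tfrac1t\,y_{n,\hat s}\ge u,\\
&(x_{\rho as'})_{s'\in S}\in x_\rho\cdot\Delta(s_\rho,a),\qquad y_{n,\rho}\le\textstyle\sum_{s'}y_{n,\rho as'}&&\text{for inner nodes $\rho$ and available $a$},\\
&y_{n,\rho}=x_\rho\cdot(c_\rho+e(s_\rho)-n)^+&&\text{for leaves }\rho.
\end{aligned}$$
These constraints are linear. The constraints on $x$ say exactly that $x_\rho$ is the product of the probabilities that some $\sigma$ chooses along $\rho$. For such an $x$, backward induction shows that the largest possible $y_{n,\hat s}$ is $\inf_\pi\mathbb E^{\pi,\sigma}[(R-n)^+]$. The admissible vectors $x$ form a compact set, so the program is feasible exactly if $L\ge u$. $\square$

Lemmas 2 and 4 give all upper bounds of Theorem 1.

## Hardness

Fix $\delta$, and let $t=\frac12$ for now. Then $J(\pi,\sigma,b)=\mathbb E[R+|R-b|]$. We first turn the budget into a free parameter of a finite-horizon game, and then use such games to run Turing machines.

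### Parametric Games

**Definition 1.** A *parametric game* consists of:

- the *loop*, a cost-free $\delta$-model with states $Q$ and a start state $q_0$, together with a horizon $H\in\mathbb N_0$;
- the *ending*, an acyclic cost-free $\delta$-model whose terminal states are called *leaves*, together with a map $\mathrm{exit}$ from $Q$ to its states;
- an integer $k\ge1$ and, for each leaf $z$, a convex function $h_z:[0,k]\to\mathbb R$ that is affine between consecutive integers and given by its values at $0,\dots,k$.

A play makes $H$ moves in the loop, jumps from the current state $q$ to $\mathrm{exit}(q)$, and continues to a leaf $z$. With $\varphi(\pi,\sigma,\theta)=\mathbb E^{\pi,\sigma}[h_z(\theta)]$, we define
$$\overline\varphi=\min_{\theta\in[0,k]}\inf_\pi\sup_\sigma\varphi,\qquad\underline\varphi=\sup_\sigma\min_{\theta\in[0,k]}\inf_\pi\varphi .$$

**Lemma 5.** *From a parametric game, one can compute in polynomial time a $\delta$-model and a bound $u$ such that $U-u=\kappa\overline\varphi$ and $L-u=\kappa\underline\varphi$ for some $\kappa>0$. All pairs of strategies reach the goal almost surely. If $H$ is given in unary, the model can be chosen simple.*

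*Proof.* Scale the payoffs so that $|h_z|\le\frac14$. Using copies of states and dummy moves, arrange the ending in layers, with all exits in layer $0$ and all leaves in layer $D$. Set
$$\ell=k+1,\qquad K=(H+2)\ell,\qquad c_0=D+4,\qquad n_0=c_0+H\ell.$$

*Lotteries.* For a finitely supported random variable $X$ on $\mathbb N_0$, let $\Phi_X(\beta)=\mathbb E[X+|X-\beta|]$. Suppose a convex function $\Phi$ is affine between consecutive integers, has slope $-1$ on $(-\infty,0]$, and equals $\beta$ for large $\beta$. Let $\Pr[X=j]$ be half the increase of its slope at $j$. Then $\Phi=\Phi_X$, because both have the same slopes and agree for large $\beta$.

For a leaf $z$, interpolate linearly between the following values at integers $j$:
$$\Phi_z(j)=\begin{cases}K+h_z(0)-j&j\le0,\\K+h_z(j)&0\le j\le k,\\\max\{K+h_z(k)+\frac{j-k}2,\ j\}&j\ge k.\end{cases}$$
The slopes of $h_z$ lie in $[-\frac12,\frac12]$, so $\Phi_z$ is convex. It defines a lottery $X_z$ with at most $k+3$ outcomes, none larger than $2K$. Note that $\Phi_z(\beta)\ge K+\frac14$ if $\beta\le-1$ or $\beta\ge\ell$.

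Further, let $Y$ be $\ell$ or $K-\ell$ with probability $\frac12$ each. Then $\Phi_Y(\beta)=K-\ell$ on $[\ell,K-\ell]$, and $\Phi_Y(\beta)=K-\beta$ for $\beta\le\ell$.

*The model.* The first step costs $1$ and has three equally likely outcomes. The first two end the run with total cost $n_0$ and $n_0+k$. The third, the *main branch*, leads to a decision state for $q_0$. The decision state for $q\in Q$ has two actions of cost $1$.

- **Stop.** Play the ending from $\mathrm{exit}(q)$ at cost $1$ per move. At the leaf $z$, draw $X_z$ at cost $1$. Then pay $X_z+1$ and reach the goal.
- **Continue.** With probability $\frac12$, play one loop move from $q$ at cost $k$ and enter the decision state of its result. Otherwise the run *leaks*: draw $Y$ at cost $1$, then pay $Y+D+1$ and reach the goal.

Every pair of strategies reaches the goal almost surely. A run in the main branch with $I$ loop moves and final lottery $X$ has cost $R=c_0+I\ell+X$.

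*The budget.* Because of the first two outcomes, $\mathrm{VaR}_{1/2}$ lies in $[n_0,n_0+k]$ for all $\pi,\sigma$. By convexity, moving a budget to the nearest point of this interval never increases $J$. Hence only budgets $b=n_0+\theta$ with $\theta\in[0,k]$ matter.

In the main branch, $R-b=X-\beta$ with $\beta=\theta+(H-I)\ell$. Define $\psi=\Phi_z(\beta)-K$ on runs that stop and reach $z$, and $\psi=\Phi_Y(\beta)-K+\ell$ on runs that leak. Conditioned on the main branch,
$$\mathbb E[R+|R-b|]=c_0+K+\mathbb E[\psi]+\ell\,(\mathbb E[I]-\Pr[\text{leak}]).$$
The last term vanishes, since $\mathbb E[I]$ and $\Pr[\text{leak}]$ both equal half the expected number of Continue actions. The first two outcomes together contribute $\frac23(n_0+k)$ to $J$. Therefore
$$J(\pi,\sigma,n_0+\theta)=u+\tfrac13\mathbb E[\psi],\qquad u=\tfrac13\big(2(n_0+k)+c_0+K\big).$$

*Stopping on time.* The properties of the lotteries give:

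| Run | $\psi$ |
|---|---|
| stops with $I=H$ | $h_z(\theta)$ |
| leaks with $I<H$ | $0$ |
| stops with $I\ne H$ | $\ge\frac14$ |
| leaks with $I\ge H$ | $\ge1$ |

Call a policy *punctual* if it continues exactly while $I<H$. Obtain a punctual policy $\pi'$ from $\pi$ by overwriting its choices in decision states. Against any $\sigma$, the runs of $\pi$ and $\pi'$ can be coupled to agree until $\pi$ first deviates. After a deviation, $\pi$ receives $\psi\ge\frac14$ and $\pi'$ receives $\psi\le\frac14$. So $\pi'$ is at least as good for all $\sigma$ and $\theta$, and we may restrict to punctual policies.

Punctual policies, and the environment's answers to them, correspond to the strategies of the parametric game. For them, $\mathbb E[\psi]=2^{-H}\varphi(\pi,\sigma,\theta)$. The claim for $U$ now follows from Theorem 2, and the claim for $L$ from (1).

*Unary horizon.* Unroll the loop into the ending, set $H=0$, and delete Continue. The model is acyclic with costs in $O(k+D)$. Subdividing transitions makes it simple. $\square$

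### Turing Machines

Our machines have one tape over $\{0,1\}$, with blank $0$. Each transition may depend on a nondeterministic choice bit, and the accepting state is never left. The next lemma reads the choice bits from the parameter $\theta$. It also rejects every $\theta$ that does not encode such bits.

**Lemma 6.** *For every machine there are a matrix $B\in\mathbb Q^{r\times r}$, a power of two $m$ and an index $o$ with the following property. From an input $w$, one can compute in polynomial time an affine map $x_0:[0,1]\to[0,1]^r$ such that the sequence $x_{\tau+1}(\theta)=(Bx_\tau(\theta))^+$ satisfies, for all $T\ge1$,*
$$w\text{ is accepted within $T$ steps}\iff x_{mT,o}(\theta)=0\text{ for some }\theta\in[0,1].$$
*If the machine is deterministic, this is also equivalent to $x_{mT,o}(1)=0$.*

From now on, let $\gamma=1/(1+\sum_{i,j}|B_{ij}|)$.

### The Upper Value

**Theorem 3.** *For $t=\frac12$, Upper-CVaR is NEXPTIME-hard on $\delta$-models and NP-hard on simple $\delta$-models.*

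*Proof.* We build a parametric game with $k=1$ that computes both $x_\tau(\theta)$ and $-x_\tau(\theta)$. The loop has an absorbing state $\mathsf 0$, and states $\mathsf x_i^\varepsilon,\mathsf{id}_i^\varepsilon,\mathsf{abs}_i^\varepsilon,\mathsf{lin}_i^\varepsilon$ for $1\le i\le r$ and $\varepsilon\in\{+,-\}$. Unassigned probability leads to $\mathsf0$.

- $\mathsf x_i^\varepsilon$ moves to $\mathsf{id}_i^\varepsilon$ and $\mathsf{abs}_i^\varepsilon$ with probability $\frac12$ each.
- $\mathsf{id}_i^\varepsilon$ moves to $\mathsf{lin}_i^\varepsilon$ with probability $2\delta$.
- $\mathsf{abs}_i^+$ is a $\delta$-coin between $\mathsf{lin}_i^+$ and $\mathsf{lin}_i^-$.
- In $\mathsf{abs}_i^-$, the controller selects $\mathsf{lin}_i^+$ or $\mathsf{lin}_i^-$ and gets there with probability $2\delta$.
- $\mathsf{lin}_i^\varepsilon$ moves to $\mathsf x_j^{\varepsilon\cdot\operatorname{sgn}B_{ij}}$ with probability $\gamma|B_{ij}|$.

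The exit of $\mathsf x_i^\varepsilon$ is a leaf with payoff $\varepsilon\,x_{0,i}(\theta)$. All other exits are leaves with payoff $0$.

Fix $\theta$. We claim that $\mathsf x_i^\varepsilon$ has value $\varepsilon(2\delta\gamma)^\tau x_{\tau,i}(\theta)$ when $3\tau$ moves remain. This holds for $\tau=0$. If it holds for $\tau$, then with one more move $\mathsf{lin}_i^\varepsilon$ has value $\varepsilon y$, where $y=\gamma(2\delta\gamma)^\tau(Bx_\tau)_i$. With a second move, $\mathsf{id}_i^\varepsilon$ has value $2\delta\varepsilon y$. The coin $\mathsf{abs}_i^+$ has value $\max_{|p-1/2|\le\delta}(2p-1)y=2\delta|y|$, and $\mathsf{abs}_i^-$ has value $-2\delta|y|$. With a third move, $\mathsf x_i^\varepsilon$ has value $\delta\varepsilon(y+|y|)=2\delta\varepsilon y^+$, as claimed.

Start in $\mathsf x_o^+$ with $H=3mT$. Then
$$\overline\varphi=(2\delta\gamma)^{mT}\min_{\theta\in[0,1]}x_{mT,o}(\theta).$$
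Since $x_{mT,o}\ge0$, Lemmas 5 and 6 show that $U\le u$ exactly if $w$ is accepted within $T$ steps. For a language in NEXPTIME, $H$ has polynomially many bits. For a language in NP, it can be written in unary. $\square$

**Remark 1.** In the simple models just constructed, each coin can be reached with only one accumulated cost. A cost-based strategy therefore just assigns a bias to each coin. By Theorem 2, NP-hardness persists if the environment must fix one ordinary MDP before the run starts.

### The Lower Value

We now have to simulate doubly exponentially many machine steps by exponentially many moves. The sets of outcomes available to the environment are convex, so we first describe a deterministic computation by *convex* constraints. The idea is to bound one quantity from above by a forward recursion and another from below by the dual, backward recursion. For a binary relation $Z$, let $Z^n$ denote its $n$-fold composition.

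**Lemma 7.** *Fix a deterministic machine. From an input $w$, one can compute in polynomial time inequalities for polytopes $Z,Z_{\rm end}\subseteq[0,1]^d\times[0,1]^d$ such that, for all $T\ge1$, the input is accepted within $T$ steps exactly if $Z^{mT}\cap Z_{\rm end}\ne\emptyset$.*

*Proof.* Let $B^-=(-B)^+$ and
$$M=\gamma\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix},\qquad M'=\gamma\begin{pmatrix}B^-&B^+\\B^-&B^+\end{pmatrix}.$$
Both matrices are non-negative with row sums at most $1$. Define $v_0=(x_0(1),0)$ and $v_{\tau+1}=\max(Mv_\tau,M'v_\tau)$, entrywise. Then $v_\tau\in[0,1]^{2r}$. By induction, the first half of $v_\tau$ minus its second half is $\gamma^\tau x_\tau(1)$. With $n=mT$, acceptance is thus equivalent to
$$v_{n,o}\le v_{n,r+o}.\tag{4}$$

Let $d=6r$, and write points of $[0,1]^d$ as triples $(y,\alpha,\alpha')$. The two polytopes consist of the pairs $((y,\alpha,\alpha'),(\tilde y,\tilde\alpha,\tilde\alpha'))$ with
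$$\begin{aligned}Z:&\quad\tilde y\ge My,\quad\tilde y\ge M'y,\quad\alpha+\alpha'=M^{\top}\tilde\alpha+M'^{\top}\tilde\alpha',\\Z_{\rm end}:&\quad y=v_0,\quad\tilde\alpha+\tilde\alpha'=\mathbf 1_{r+o},\quad\tilde y_o\le\langle\alpha+\alpha',v_0\rangle,\end{aligned}$$
where $\mathbf 1_{r+o}$ is the unit vector with index $r+o$.

Let $(y_\tau,\alpha_\tau,\alpha'_\tau)_{\tau=0}^n$ be a $Z$-chain whose endpoints are related by $Z_{\rm end}$. By induction, $y_\tau\ge v_\tau$. Moreover,
$$\langle\alpha_\tau+\alpha'_\tau,v_\tau\rangle=\langle\alpha_{\tau+1},Mv_\tau\rangle+\langle\alpha'_{\tau+1},M'v_\tau\rangle\le\langle\alpha_{\tau+1}+\alpha'_{\tau+1},v_{\tau+1}\rangle.\tag{5}$$
Hence $v_{n,o}\le y_{n,o}\le\langle\alpha_0+\alpha_0',v_0\rangle\le v_{n,r+o}$, which is (4).

Conversely, assume (4) and take $y_\tau=v_\tau$. Define the other components backwards, starting from $\alpha_n+\alpha'_n=\mathbf 1_{r+o}$. For $\tau\ge1$, give each entry of the sum to $\alpha_\tau$ if $Mv_{\tau-1}$ attains the maximum in that entry, and to $\alpha'_\tau$ otherwise. The equation in $Z$ then determines the sum for $\tau-1$. Finally, set $\alpha'_0=0$. The total mass never increases in this process, so all entries stay in $[0,1]$. Now (5) holds with equality, and (4) gives the last constraint of $Z_{\rm end}$. $\square$

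Next, we let parametric games compute with polytopes. Let $k=3d$ and
$$V=\{(g_0,\dots,g_k)\mid\textstyle\sum_jg_j=0\},$$
which we identify with $\mathbb R^{3d}$ by dropping $g_0$. We use four kinds of states.

- A *point* for a rational $g\in V$ has actions $0,\dots,k$. Action $j$ leads to a leaf with payoff $g_j+\Lambda|\theta-j|$, where $\Lambda=\max_ig_i-\min_ig_i$. Leaves are reached only through points.
- A *coin* is a $\delta$-coin between two points.
- A *random state* has one action with a single distribution.
- A *choice state* has actions with one successor each.

A *position* is a state of the ending other than a leaf, or a loop state together with the number of remaining moves. We identify $(q,0)$ with $\mathrm{exit}(q)$. For an environment strategy $\sigma$ from position $s$, define the vector $g^\sigma(s)$ by $g^\sigma(s)_j=\inf_\pi\mathbb E^{\pi,\sigma}[h_z(j)]$. Let
$$F(s)=\{g^\sigma(s)\mid\sigma\}\cap V.$$

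**Lemma 8.** *The sets $F$ obey the following rules.*

1. *A point for $g$ has $F=\{g\}$.*
2. *A coin between points for $g$ and $g'$ has $F=\{pg+(1-p)g'\mid|p-\frac12|\le\delta\}$.*
3. *A random state with successors $s_i$ and probabilities $p_i>0$ has $F=\sum_ip_iF(s_i)$, a Minkowski sum.*
4. *A choice state with distinct successors $s_i$ has $F=\bigcap_iF(s_i)$.*

*Moreover, $\underline\varphi\ge0$ exactly if $0\in F(q_0,H)$.*

*Proof.* At a point, action $j$ is optimal for $\theta=j$ by the choice of $\Lambda$. This gives the first two rules.

In the other two cases, the environment may choose its strategies from the successors independently, since it sees the history. Let $g^{(i)}$ be the resulting vectors. Then $g^\sigma(s)$ is $\sum_ip_ig^{(i)}$ at a random state, and the entrywise minimum of the $g^{(i)}$ at a choice state. By induction, the vectors $g^\sigma(s)$ form a compact set, and each has entry sum at most $0$. An average of such vectors has sum $0$ exactly if all of them do. Their minimum has sum $0$ exactly if they are all equal and have sum $0$. This gives the last two rules.

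Since $\varphi$ is affine in $\theta$ between consecutive integers, $\underline\varphi=\max_\sigma\min_jg^\sigma(q_0,H)_j$. A vector with entry sum at most $0$ is non-negative exactly if it is $0$. $\square$

**Lemma 9.** *Given inequalities for a polytope $P\subseteq[-2,2]^k$, one can build in polynomial time an ending with a state $s$ such that $F(s)=P$.*

*Proof.* First consider a parallelepiped $g+\sum_{i=1}^k[-1,1]\,f_i$. Let a random state pick $i$ uniformly and move to a coin between the points $g\pm\frac k{2\delta}f_i$. This coin has $F=g+[-k,k]f_i$, so the random state yields the parallelepiped.

For a non-trivial inequality $\langle a,g\rangle\le\beta$ of $P$, pick $i$ with $a_i\ne0$. The constraints
$$|g_j|\le2\ \ (j\ne i),\qquad-|\beta|-2\lVert a\rVert_1\le\langle a,g\rangle\le\beta$$
define a parallelepiped, whose center and generators are found by inverting a matrix. Inside $[-2,2]^k$ it agrees with the halfspace. So $P$ is the intersection of these parallelepipeds with the cube, and one choice state yields $P$. $\square$

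**Theorem 4.** *For $t=\frac12$, Lower-CVaR is 2EXPTIME-hard on $\delta$-models and EXPTIME-hard on simple $\delta$-models.*

*Proof.* Take $Z$ and $Z_{\rm end}$ from Lemma 7. Split each $g\in\mathbb R^{3d}$ into blocks $g^1,g^2,g^3\in\mathbb R^d$. The loop has the following states, where $(\lambda,\mu,\nu)$ ranges over the permutations of $(1,2,3)$. The last column is realized by Lemma 9.

| State | Move | $F$ at its exit |
|---|---|---|
| $q_0$ | to $\mathsf{rel}_{12}$ or $\mathsf{end}$, probability $\frac12$ each | $\{0\}$ |
| $\mathsf{rel}_{\lambda\mu}$ | to $\mathsf{split}_{\lambda\mu}$ or $\mathsf{free}_\nu$, probability $\frac12$ each | $\{g\in[0,1]^{3d}:(g^\lambda,g^\mu)\in Z\}$ |
| $\mathsf{split}_{\lambda\mu}$ | controller chooses $\mathsf{rel}_{\lambda\nu}$ or $\mathsf{rel}_{\nu\mu}$ | $\{0\}$ |
| $\mathsf{free}_\nu$ | self-loop | $P_\nu=\{g:g^\lambda=g^\mu=0,\ g^\nu\in[-2,2]^d\}$ |
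| $\mathsf{end}$ | to $\mathsf{end}'$ or $\mathsf0$, probability $\frac12$ each | $-P_{\rm end}$ |
| $\mathsf{end}'$ | to $\mathsf{end}$ | $\{0\}$ |
| $\mathsf0$ | self-loop | $\{0\}$ |

Here $P_{\rm end}=\{g\in[0,1]^{3d}:(g^1,g^2)\in Z_{\rm end}\}$. Intuitively, $\mathsf{split}$ joins two relations along the third block, and $\mathsf{free}$ then forgets that block.

Write $F^n_{\lambda\mu}=F(\mathsf{rel}_{\lambda\mu},2n)$. We claim that, for all $n\ge0$:

(i) every $g\in F^n_{\lambda\mu}$ satisfies $2^n(g^\lambda,g^\mu)\in Z^{2^n}$;

(ii) if $2^n(g^\lambda,g^\mu)\in Z^{2^n}$ and $g^\nu\in[0,1]^d$, then $g\in F^n_{\lambda\mu}$.

Both statements hold for $n=0$. Assume them for $n$. Then
$$F^n_{\lambda\nu}\cap F^n_{\nu\mu}=\{g:2^n(g^\lambda,g^\nu)\in Z^{2^n}\text{ and }2^n(g^\nu,g^\mu)\in Z^{2^n}\}.\tag{6}$$
The inclusion $\subseteq$ is (i). The inclusion $\supseteq$ is (ii), because the conditions on the right place all three blocks in $[0,1]^d$. By Lemma 8,
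$$F^{n+1}_{\lambda\mu}=\tfrac12\big(F^n_{\lambda\nu}\cap F^n_{\nu\mu}\big)+\tfrac12P_\nu.$$
Since $P_\nu$ vanishes on blocks $\lambda$ and $\mu$, equation (6) gives (i) for $n+1$.

For (ii), suppose that $2^{n+1}(g^\lambda,g^\mu)\in Z^{2^{n+1}}$ and $g^\nu\in[0,1]^d$. Let $y\in[0,1]^d$ be the midpoint of a witnessing chain. Define $f$ by $f^\lambda=2g^\lambda$, $f^\mu=2g^\mu$ and $f^\nu=2^{-n}y$. Then $f$ lies in the set (6), and $2g-f\in P_\nu$. Hence $g\in F^{n+1}_{\lambda\mu}$, which proves the claim.

Lemma 8 also gives $F(\mathsf{end},2n)=-2^{-n}P_{\rm end}$. With $H=2n+1$, we obtain
$$\underline\varphi\ge0\iff F^n_{12}\cap2^{-n}P_{\rm end}\ne\emptyset\iff Z^{2^n}\cap Z_{\rm end}\ne\emptyset.$$
The second equivalence uses (i) in one direction, and (ii) with $g^3=0$ in the other. By Lemmas 5 and 7, for $2^n\ge m$ we have $L\ge u$ exactly if the machine accepts within $2^n/m$ steps.

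For a language in 2EXPTIME, an exponential $n$ suffices, so $H$ has polynomially many bits. For a language in EXPTIME, a polynomial $n$ suffices, so $H$ can be written in unary. $\square$

Theorems 3 and 4 give the lower bounds of Theorem 1 for $t=\frac12$. The appendix transfers them to every other threshold.

**Remark 2.** By the time hierarchy theorem, Lower-CVaR has no exponential-time algorithm, and no polynomial-time algorithm on simple models. This holds although the environment acts at most once in each run of our construction.

**Remark 3.** The lower bounds concern exact values. Rounding a budget up by $\varepsilon$ increases $J$ by at most $\varepsilon$. So, once $e$ is known, Theorem 2 approximates $U$ within $\varepsilon$ in time polynomial in $N$, $1/\varepsilon$ and the input size.

## Conclusion

We have classified exact CVaR optimization for robust and adversarial shortest path problems under both orders of play. Any fixed amount of uncertainty makes the problem NEXPTIME-complete or 2EXPTIME-complete, and it is already intractable on acyclic models with uniform costs.

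Our reductions need both players, so they give no lower bound for ordinary MDP. The two bounds for general models use large binary costs in the last step of a run, and we do not know whether they hold with uniform costs. We also leave open the complexity of approximating $L$, and that of cyclic models whose unknown probabilities stay fixed during the run.

## Technical Appendix

### Proofs – Budgets & Algorithms

*Proof of Lemma 1.* Let $\pi_0$ be the policy from our assumptions. Set $S_0=G$. Obtain $S_{i+1}$ from $S_i$ by adding all $s$ such that $q(S_i)>0$ for every $q\in\Delta(s,\pi_0(s))$. This sequence exhausts $S$, since otherwise the environment could stay outside its limit forever. By compactness, all these probabilities are at least some $p>0$. So $\pi_0$ reaches $G$ within $|S|$ steps with probability at least $p^{|S|}$, and its expected cost is bounded uniformly in $s$ and $\sigma$.

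Iterating the stated equation from $0$ yields the values of the finite-horizon games. They are non-decreasing and bounded, so they converge to a solution.

Let $e$ be any non-negative solution. Let $\pi^e$ choose minimizing actions, and let $\sigma^e$ choose maximizing vertices. Write $R_n$ for the cost of the first $n$ steps and $s_n$ for the state after them. Under $\pi^e$, we have $\mathbb E[R_n+e(s_n)]\le e(s)$, so $\mathbb E[R]\le e(s)$. Under $\sigma^e$, we have $\mathbb E[R_n+e(s_n)]\ge e(s)$. If $\mathbb E[R]<\infty$, the goal is reached almost surely, so $\mathbb E[e(s_n)]\to0$. In every case, $\mathbb E[R]\ge e(s)$. Thus $e$ is the value of the game, and it is unique.

The pair $(\pi^e,\sigma^e)$ induces a Markov chain that reaches $G$ almost surely and whose rows are vertices of the given polytopes. Hence $e$ solves a non-singular linear system of polynomial size. To compute it, try every choice of one action and one vertex per state, solve the system, and test the result. On simple models, use backward induction and linear programming. $\square$

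*Proof of Lemma 2.* Fix an integer $0\le n<N$ and consider $b\in[n,n+1]$. To evaluate $W(\hat s,b)$, apply (3) at all pairs of a non-goal state and an accumulated cost $c\le n$. At all other pairs, the value $(e(s)+c-b)^+$ is affine on $[n,n+1]$.

Each optimum in (3) is attained by an action and a vertex. So at every $b$, the function $W(\hat s,\cdot)$ agrees with one of finitely many affine functions, each obtained by fixing at most $|S|N$ actions and vertices. Vertices have polynomial size. The product of the denominators of the chosen vertices and of $e$ is a common denominator for the coefficients. Hence the coefficients have size polynomial in $N$ and the input size.

Since $W$ is continuous, $b+W(\hat s,b)/t$ attains its minimum at an integer or at the intersection of two of these lines. Thus some minimizer also has size polynomial in $N$ and the input size.

The algorithm guesses $e$ and checks the equation of Lemma 1. It then guesses the minimizer, evaluates (3) by linear programming, and compares the result with $u$. The same size bound applies to all intermediate values. Correctness follows from Theorem 2. $\square$

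*Proof of Lemma 3.* We make value iteration run the tent map, a familiar source of exponentially many linear pieces (Telgarsky 2016). Besides the goal, there are four states.

- In $s_1$, the controller selects $s_1$ or $s_2$. It moves there with probability $\frac12$, and to $s_3$ otherwise.
- $s_2$ moves to $s_1,s_2,s_4$ with probabilities $\frac14,\frac14,\frac12$.
- $s_3$ stays with probability $\frac18$ and otherwise reaches the goal.
- $s_4$ moves to the goal.

The optimal expected costs of $s_1,\dots,s_4$ are $\frac{108}{35},\frac{106}{35},\frac87,1$. For $\theta\in[0,1]$, let
$$v_n(s)=\min\{E+\theta(1-p)\mid(p,E)\in\mathfrak P_n^s\}.$$
This is a concave function of $\theta$, and its affine pieces come from distinct vertices of $\mathfrak P_n^s$. It vanishes at the goal. Elsewhere, $v_0(s)=e(s)+\theta$, and $v_{n+1}(s)$ is the least expectation of $v_n$ after one step.

Let $d_n=v_n(s_2)-v_n(s_1)$. Then
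$$d_{n+1}=\tfrac14|d_n|+\tfrac12\big(v_n(s_4)-v_n(s_3)\big),\qquad d_0=d_1=-\tfrac2{35}.$$
For $n\ge1$, we have $v_n(s_4)=0$ and $v_n(s_3)=8^{-n}(\frac87+\theta)$. So $\xi_n=d_n/(4v_n(s_3))$ satisfies
$$\xi_1=-\frac4{40+35\theta},\qquad\xi_{n+1}=2|\xi_n|-1.$$
As $\theta$ runs through $[0,1]$, $\xi_1$ runs monotonically through a subinterval of $[-1,1]$ of length $\frac7{150}$. For $n\ge2$, $\xi_n$ changes sign whenever $\xi_1$ passes an odd multiple of $2^{1-n}$. Hence $d_n$ has at least $2^n/100-1$ isolated zeros in $(0,1)$. Each of them is a breakpoint of
$$v_{n+1}(s_1)=\tfrac14\big(v_n(s_1)+v_n(s_2)\big)+\tfrac12v_n(s_3)-\tfrac14|d_n|,$$
because the slope of the last term drops there and the other terms are concave. So $\mathfrak P_{n+1}^{s_1}$ has at least $2^n/100$ vertices.

Now add an initial state that moves to $s_1$ with probability $2^{-j}$ and otherwise stays. The input has size $O(j)$, and the optimal CVaR is at least the optimal expected cost, which exceeds $2^j$. The algorithm therefore constructs $\mathfrak P_{2^j}^{s_1}$, which has $\Omega(2^{2^j})$ vertices. $\square$

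### Proofs – Hardness

*Proof of Lemma 6.* Write $[y]=\min(1,\max(0,y))$.

*Configurations.* Encode a binary word $a_1a_2\dots$ as $y=\sum_i3a_i4^{-i}\in[0,\frac14]\cup[\frac34,1]$. Its first symbol is $a_1=[2y-\frac12]$. Removing this symbol gives $4y-3a_1$, and prepending a symbol $a$ gives $(y+3a)/4$. A configuration consists of two such numbers $y_L,y_R$ for the two halves of the tape, and one indicator bit for each control state. We add three registers $\xi$, $\mathit{err}$ and $\mathit{out}$, initially $2\theta-1$, $0$ and $1$.

*One step.* Compute the choice $\chi=[\xi+\frac12]$ and update
$$\xi\leftarrow4|\xi|-3,\qquad\mathit{err}\leftarrow\mathit{err}+\min(\chi,1-\chi).$$
A *case* specifies the control state, the first symbols of both tape halves, and a choice bit. Its indicator $\iota$ is the minimum of the four corresponding literals, where the negation of $a$ is $1-a$. In each case, the new value of a configuration register is an affine function $f$ of $y_L$ and $y_R$. Update the register to
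$$\sum_{\text{cases}}\min\big(\iota,\max(0,f)\big).$$
If the configuration is valid and $\chi\in\{0,1\}$, exactly one case has $\iota=1$, its $f$ lies in $[0,1]$, and all other terms vanish. So this performs one machine step. Finally, set $\mathit{out}\leftarrow\mathit{err}+|1-\mathit{acc}|$, where $\mathit{acc}$ is the new indicator of the accepting state.

*Correctness.* Suppose $\mathit{out}=0$ after $T$ steps. Every increment of $\mathit{err}$ is non-negative, so every $\chi$ was $0$ or $1$. The simulation was therefore exact, and it ended in the accepting state.

Conversely, take any choice bits $\chi_0,\dots,\chi_{T-1}$. Set $\xi_T=0$ and $\xi_i=(2\chi_i-1)(\xi_{i+1}+3)/4$. Then $\frac12\le|\xi_i|\le1$ for $i<T$. So $\theta=(\xi_0+1)/2$ produces exactly these bits, with $\mathit{err}=0$. The parameter $\theta=1$ produces the bit $1$ in every step, which proves the claim for deterministic machines.

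*Matrix form.* Store each quantity as the difference of two non-negative coordinates, and keep one coordinate equal to $1$. A map $x\mapsto(B'x)^+$ can copy coordinates. It can also store any affine function $y$ of the current quantities as the pair $(y^+,(-y)^+)$, which makes $y^+$ available. We have $\max(y,y')=y'+(y-y')^+$, and minima and absolute values reduce to maxima. Hence one step is a composition of a fixed number $m$ of such maps, after which each register is stored as its positive and negative part.

Pad with zero coordinates and identity maps, so that all $m$ matrices are square of equal size and $m$ is a power of two. Let $B$ be the block-cyclic matrix that applies the $j$-th of them to block $j-1$ and writes the result to block $j\bmod m$. The vector $x_0(\theta)$ holds the initial registers in block $0$, with $\xi$ stored as $(\theta,1-\theta)$, and is zero elsewhere. After $mT$ iterations, block $0$ holds the registers after $T$ steps. Let $o$ be the coordinate of $\mathit{out}^+=\mathit{out}$ in that block. $\square$

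*Proof of Theorem 1.* It remains to treat thresholds $t\ne\frac12$. Take a model from Lemma 5, and let $J$ refer to this model with threshold $\frac12$. Prepend one step of cost $1$, and let $J'$ refer to the new model with threshold $t$.

If $t<\frac12$, enter the old model with probability $2t$ and otherwise reach the goal. For $b\ge0$, we get $J'(\pi,\sigma,b+1)=1+J(\pi,\sigma,b)$.

If $t>\frac12$, enter the old model with probability $2-2t$, and otherwise pay $n_0+k$ and reach the goal. Then
$$J'(\pi,\sigma,b+1)=1+\tfrac{1-t}t\,J(\pi,\sigma,b)+\tfrac{2t-1}t\max(n_0+k,\,b).$$
The old VaR is at most $n_0+k$, so it minimizes both non-constant terms.

In both cases, the new CVaR is an explicit, strictly increasing affine function of the old one, and this function is the same for all $\pi$ and $\sigma$. Applying it to $u$ completes the reductions. Simple models remain simple after subdividing the new transition. $\square$
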